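# On visits and observations in the kernel estimation of multivariate diffusion matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the limit distribution of the Nadaraya–Watson estimator of the diffusion matrix of a Harris recurrent diffusion in dimension $d\ge2$, with no upper bound on the sampling frequency. The coefficients are smooth and nondegenerate near the evaluation point, the kernel is smooth and compactly supported, and the deterministic bandwidth $h$ and sampling interval $\Delta$ satisfy $\Delta=o(h^2)$. The limit depends on the number of separate visits to the kernel window, which is set by the window's capacity. With many visits, the studentized estimator is asymptotically normal. Its variance, however, contains a Coulomb energy which dominates the usual term when $\Delta=o(h^4)$ and the target has nonzero gradient. With a bounded number of visits, the window may be empty. Given that it is not, the limit is still normal for $d=2$ and is a functional of Brownian interlacements for $d\ge3$.

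*Keywords:* Harris recurrence, Diffusion matrix, Nonparametric estimation, Capacity, Brownian interlacements.

## 1 Introduction

Bandi and Moloche (2008), B&M henceforth, study kernel estimators for multivariate diffusions that are recurrent but possibly nonstationary. Such processes have no local time, so B&M normalize by an averaged kernel $\widehat L$. Their diffusion matrix estimator has asymptotic variance proportional to $\Delta/(\widehat Lh^d)$, the reciprocal of the number of observations in the kernel window. Dimension enters through $h^d$ and through the growth of $\widehat L$, which they call the double curse of dimensionality.

Sampling more often increases the number of observations in the window. It does not increase the number of times the path goes there. We ask which of these counts governs the estimator, and what the limit law is when the second one binds.

Let $\ell_T$ be the occupation density near the evaluation point. The number of visits has order $\ell_Th^{d-2}$ for $d\ge3$ and $\ell_T/\log(1/h)$ for $d=2$. Under Assumptions 1 and 2 below, with deterministic bandwidths and $\Delta=o(h^2)$, there are three cases.

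1. *The number of visits diverges.* The estimator is asymptotically normal with variance
$$\frac{\Delta\,\omega^2\int K^2+h^4\,\mathcal E}{\widehat Lh^d}.$$
The first term is B&M's. The constant $\mathcal E$ is the Coulomb energy of a dipole formed from the kernel and the gradient of the target.
2. *It has order one.* The window is empty with a probability that we compute. Given a nonempty window, the same normal approximation holds in the plane. For $d\ge3$, the estimator's limit is a functional of the occupation measure of Brownian interlacements.
3. *It vanishes.* The estimator is undefined with probability tending to one.

Neither mixing nor regular variation is assumed.

The results change several familiar conclusions. Within our assumptions, the bandwidth conditions of B&M's central limit theorem for the diffusion matrix cannot be met when $d\ge3$. When $d=2$ and the gradient is nonzero, they force the Coulomb term to dominate. For $d\ge3$, nonzero gradient and bias, and sufficiently fast sampling, local linear fitting improves on the *rate* of the Nadaraya–Watson estimator. For $d\ge5$ and an isotropic diffusion matrix, the radial kernel that minimizes the Coulomb term at a given second moment is a truncated inverse fourth power.

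The closest earlier work is as follows. For scalar diffusions, an error of order $h^{3/2}$ caused by the roughness of local time appears in Bandi and Phillips (2003) and Aït-Sahalia and Park (2016). It is the one-dimensional counterpart of our Coulomb term. Cases 2 and 3 have no such counterpart, because recurrent scalar diffusions hit points.

In several dimensions, Gaussian limits for diffusion estimators are given by Brugière (1993), by B&M and, on manifolds, by McErlean and Wu (2026). Löcherbach and Loukianova (2008) obtain drift rates under Harris recurrence. Hoffmann and Ray (2022) obtain the usual nonparametric rate for a diffusivity, under a smoothness requirement that grows with the sampling frequency. Capacity-type variance bounds for ergodic density estimators appear in Dalalyan and Reiß (2007).

On the probabilistic side, our planar limits extend laws for Brownian motion due to Spitzer (1958) and Kasahara and Kotani (1979). Brownian interlacements are due to Sznitman (2013). Windisch (2008) identifies their discrete version as the local limit of random walk on a torus. To our knowledge, the limit theory below has not been given before, even for ergodic diffusions.

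Section 2 defines the estimators and Section 3 states the recurrence assumption. Section 4 introduces the limiting objects. Section 5 contains the results and Section 6 concludes. All proofs are in the Appendix. We write $\Rightarrow$ for weak convergence and $\mathcal I(V)$ for the integral of a function $V$ against a measure $\mathcal I$.

## 2 Description of the model and estimators

Let $X$ take values in an open set $I\subseteq\mathbb R^d$, $d\ge2$, and solve
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a=\sigma\sigma'.$$
We observe $X_{k\Delta}$ for $0\le k\le n$, and $T=n\Delta$. Fix $x\in I$ and put $u_k=(X_{k\Delta}-x)/h$. With sums over $0\le k<n$, define
$$\widehat L=\frac{\Delta}{h^d}\sum_kK(u_k),\qquad
\widehat a=\frac{\sum_kK(u_k)(X_{(k+1)\Delta}-X_{k\Delta})(X_{(k+1)\Delta}-X_{k\Delta})'}{\Delta\sum_kK(u_k)}.$$
These are B&M's statistics, apart from asymptotically negligible end terms.

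Every linear functional of $a$ has the form $\theta(y)=\operatorname{tr}(Qa(y))$ with $Q$ symmetric. Fix $Q\ne0$. Then $\widehat\theta=\operatorname{tr}(Q\widehat a)$ is the kernel-weighted mean of
$$q_k=\Delta^{-1}(X_{(k+1)\Delta}-X_{k\Delta})'Q(X_{(k+1)\Delta}-X_{k\Delta}).$$
We also consider the local linear estimator $\widetilde\theta=\sum_k\pi_kq_k$. It is the intercept in the least squares regression of $q_k$ on $(1,u_k')$ with weights $K(u_k)$.

All limits are taken along deterministic sequences with
$$T\to\infty,\qquad h\to0,\qquad \Delta/h^2\to0.\tag{1}$$
The last condition says that one increment is small relative to the window.

## 3 Harris recurrence

**Assumption 1**

(a) *The coefficients are locally Lipschitz with linear growth, and $X_0\ne x$ almost surely.*

(b) *$X$ is Harris recurrent with invariant measure $\phi$. Thus, from every starting point, it spends infinite time in every set of positive $\phi$-measure.*

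(c) *On an open ball $B_0$ centered at $x$, the coefficients are $C^\infty$ and $a$ is positive definite. Moreover, $\phi(B_0)>0$.*

By elliptic regularity and the strong maximum principle, $\phi$ has a smooth positive density $\widetilde\phi$ on $B_0$. Choose a bounded $e_0\ge0$ with $0<\phi(e_0)<\infty$ and set
$$\ell_T=\frac{\widetilde\phi(x)}{\phi(e_0)}\int_0^Te_0(X_t)\,dt .$$
The quotient limit theorem (B&M, Theorem 1) says that a ratio of two such time integrals converges almost surely to the ratio of the $\phi$-integrals. The choice of $e_0$ is therefore asymptotically irrelevant.

**Theorem 1 (The order of the occupation density)** *Under Assumption 1, there is a deterministic $v_T\to\infty$ such that $\ell_T/v_T$ and $v_T/\ell_T$ are both $O_p(1)$.*

This result is known (Chen, 1999; Löcherbach and Loukianova, 2008). The Appendix includes a short proof because we need its construction. The order of $v_T$ is $T$ under positive recurrence and $\log T$ for planar Brownian motion.

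## 4 Preliminaries about capacity and interlacements

Write $a_0=a(x)$. Let $g$ be the fundamental solution of $-\frac12\sum_{ij}(a_0)_{ij}\partial_i\partial_j$:
$$g(u)=\frac{\Gamma(d/2-1)}{2\pi^{d/2}\sqrt{\det a_0}}(u'a_0^{-1}u)^{1-d/2}\quad(d\ge3),\qquad
g(u)=-\frac{\log(u'a_0^{-1}u)}{2c_0}\quad(d=2),$$
where $c_0=\pi\sqrt{\det a_0}$. Define
$$\kappa_h=h^{d-2},\quad GV=g*V\quad(d\ge3);\qquad
\kappa_h=\frac1{\log(1/h)},\quad GV\equiv\frac1{c_0}\int V\quad(d=2).$$
For a nonempty compact set $\mathcal K$, let
$$\operatorname{cap}(\mathcal K)=\inf\Big\{\int V:\ V\in C^1_c,\ V\ge0,\ GV>1\text{ on }\mathcal K\Big\}.$$
This is Newtonian capacity for $d\ge3$. It equals $c_0$ for $d=2$.

For $V\ge0$ in $C_c^1$, define $\psi_V$ as follows. If $d\ge3$, it is the expectation of $\exp(-\int_0^\infty V)$ along a Brownian motion with covariance $a_0$, as a function of the starting point. If $d=2$, it is the constant $(1+c_0^{-1}\int V)^{-1}$. In both cases $\psi_V$ is $C^1$ and
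$$\psi_V+G(V\psi_V)=1.\tag{2}$$

**Theorem 2 (Brownian interlacements; Sznitman, 2013, Section 2)** *Let $d\ge3$ and $\lambda>0$. There is a Poisson cloud of doubly infinite paths with the following properties. The number of paths meeting a compact set $\mathcal K$ is Poisson with mean $\lambda\operatorname{cap}(\mathcal K)$. After entering $\mathcal K$, they are Brownian motions with covariance $a_0$. The total occupation measure $\mathcal I_\lambda$ satisfies*
$$\mathbf Ee^{-\mathcal I_\lambda(V)}=\exp\Big(-\lambda\int V\psi_V\Big),\qquad V\ge0.\tag{3}$$

Sznitman takes $a_0$ to be the identity and states the Laplace formula for small $V$. A linear change of variables and analytic continuation give the form above.

For $d=2$, put $\mathcal I_\lambda=\zeta\,du$, where $\zeta$ is the sum of a Poisson$(\lambda c_0)$ number of independent exponential variables with mean $1/c_0$. Then (3) holds again. For random $\Lambda$, the symbol $\mathcal I_\Lambda$ denotes the corresponding mixture.

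## 5 Asymptotics

**Assumption 2** *The kernel $K$ is nonnegative, even and $C^2$, with $\int K=1$. The set $\{K>0\}$ is bounded and convex.*

Assumptions 1 and 2 and condition (1) apply throughout this section. We abbreviate $v=v_T$ and $\kappa=\kappa_h$, and write $\mathcal K$ for the support of $K$. We begin with the denominator of the estimator.

**Theorem 3 (The averaged kernel)**

*(i) If $v\kappa\to0$, then $P(\widehat L=0)\to1$.*

*(ii) If $v\kappa\to\infty$, then $\widehat L/\ell_T\to1$ in probability.*

*(iii) If $\ell_T\kappa\Rightarrow\Lambda$ with $0<\Lambda<\infty$ almost surely, then, jointly with this convergence and over finitely many $V\in C^1_c$,*
$$\frac{\kappa\Delta}{h^d}\sum_kV(u_k)\Rightarrow\mathcal I_\Lambda(V).$$
*In particular, $\kappa\widehat L\Rightarrow\mathcal I_\Lambda(K)$. Moreover,*
$$P(\widehat L=0)\to\mathbf Ee^{-\Lambda\operatorname{cap}(\mathcal K)}.$$

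By Theorem 1, every design has a subsequence in one of these cases. Hence $\widehat a$ is defined with probability tending to one if and only if $v\kappa\to\infty$. The sampling frequency plays no part in this criterion.

**Remark 1 (Planar Brownian motion)** Here $2\pi\ell_T/\log T$ converges to a standard exponential variable. If $\log(1/h)/\log T\to\gamma\in(0,\infty)$, the window is empty with limiting probability $2\gamma/(1+2\gamma)$, in agreement with Spitzer (1958). Every polynomial bandwidth thus falls in case (iii). With $n=T^\beta$, $\beta>3/2$, the rule $h=n^{-1/6}/\log n$ from B&M's Remark 17 leaves the estimator undefined with limiting probability $\beta/(3+\beta)$.

### 5.1 The Nadaraya–Watson estimator

With all derivatives evaluated at $x$, put
$$\omega^2=2\operatorname{tr}(Qa_0Qa_0),\qquad f(u)=K(u)\,u'\nabla\theta,$$
$$\mathcal E=2\iint f(u)\,g(u-w)\,f(w)\,du\,dw,$$
$$b=\int K(u)\Big[(u'\nabla\theta)(u'\nabla\log\widetilde\phi)+\tfrac12u'\nabla^2\theta\,u\Big]du .$$
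Since $\int f=0$, integration by parts gives $\mathcal E=\int\nabla F'a_0\nabla F$ with $F=g*f$. Thus $\mathcal E>0$ exactly when $\nabla\theta\ne0$.

**Theorem 4 (The Gaussian case)** *Suppose that $d\ge3$ and $v\kappa\to\infty$, or that $d=2$ and $\liminf v\kappa>0$. Conditionally on $\widehat L>0$,*
$$\widehat\theta-\theta(x)=h^2b+o_p(h^2)+\sqrt{\frac{\Delta\,\omega^2\int K^2+h^4\mathcal E}{\widehat Lh^d}}\;Z_n,\qquad Z_n\Rightarrow\mathbf N(0,1).\tag{4}$$

**Theorem 5 (Finitely many visits)** *Let $d\ge3$. Suppose that $\ell_Th^{d-2}\Rightarrow\Lambda$ with $0<\Lambda<\infty$ almost surely, and that $h^2/(h^2+\sqrt\Delta)\to p$. Conditionally on $\widehat L>0$,*
$$\frac{\widehat\theta-\theta(x)}{h+\sqrt\Delta/h}\Rightarrow
p\,\frac{\mathcal I_\Lambda(f)}{\mathcal I_\Lambda(K)}+(1-p)\,\omega\frac{\sqrt{\mathcal I_\Lambda(K^2)}}{\mathcal I_\Lambda(K)}\,Z .$$
*The limit is conditioned on $\mathcal I_\Lambda(K)>0$, and $Z$ is an independent standard normal variable.*

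**Remark 2 (The source of the new term)** The observations in the window lie along a limited number of path segments. Their weighted center of mass misses $x$, and the gradient of $\theta$ turns this displacement into an error. Sampling the same segments more finely does not move their center of mass. If $p=1$ and $\nabla\theta\ne0$, the limit in Theorem 5 is bounded and nondegenerate, so it is not a scale mixture of normals.

**Remark 3 (Comparison with B&M)** Theorem 7 of the July 2008 draft omits $h^4\mathcal E$ and assumes
$$\widehat L\to\infty,\qquad \sqrt{\Delta\log(1/\Delta)}\,\widehat L/h^d\to0,\qquad h^{d+4}\widehat L/\Delta=O(1).$$
Consider these conditions under Assumptions 1 and 2 with deterministic $h\to0$. The first two imply $\Delta=o(h^{2d})$, and hence $\Delta=o(h^4)$. By Theorem 3, the first then forces $v\kappa\to\infty$, so $\widehat L$ has order $v$. The last two now give $v^3h^{4-d}\to0$.

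This is impossible for $d\ge4$. For $d=3$ it contradicts $vh\to\infty$.

For $d=2$ the conditions can hold. Take an ergodic process with $h=T^{-2}$ and $\Delta=T^{-21/2}$, along a subsequence on which $\widehat L/\ell_T\to1$ almost surely. Whenever they hold and $\nabla\theta\ne0$, (4) shows that B&M's statistic diverges in probability. The associated confidence intervals have limiting coverage zero.

In the setting of Theorem 4, their variance formula is correct when $h^4\ll\Delta\ll h^2$, a range their conditions exclude. This remark concerns the 2008 draft only.

**Corollary 1 (Rates)** *Let $d\ge3$, $\nabla\theta\ne0$, $b\ne0$ and $\liminf v\kappa>0$. Put*
$$\varepsilon_n=h^2+\sqrt{(\Delta+h^4)/(vh^d)}.$$
*Conditionally on $\widehat L>0$, the error $\widehat\theta-\theta(x)$ is $O_p(\varepsilon_n)$ and is not $o_p(\varepsilon_n)$ along any subsequence. The best rate over such designs is $v^{-1}$ for $d=3$ and $v^{-2/d}$ for $d\ge4$.*

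**Remark 4 (Dimension four)** When $\Delta=o(h^4)$, the variance is proportional to $h^{4-d}/\widehat L$. Below dimension four, shrinking the bandwidth reduces both bias and variance until the window empties. In dimension four the variance is free of $h$. The usual trade-off returns only for $d\ge5$.

### 5.2 Choosing the estimator and the kernel

Local linear fitting reproduces linear functions whatever the design (Fan, 1992). It therefore removes the term described in Remark 2.

**Theorem 6 (The local linear estimator)** *Let $d\ge2$ and $\liminf v\kappa>0$. Conditionally on $\widehat L>0$, the estimator $\widetilde\theta$ is defined with probability tending to one, and*
$$\widetilde\theta-\theta(x)=\omega\Big(\sum_k\pi_k^2\Big)^{1/2}Z_n+O_p(h^2),\qquad Z_n\Rightarrow\mathbf N(0,1).$$
*The sum $\sum_k\pi_k^2$ has exact order $\Delta/(vh^d)$ in probability. The fitted slope, divided by $h$, estimates $\nabla\theta$ with error $O_p\big(h+\sqrt{\Delta/(vh^{d+2})}\big)$.*

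**Remark 5 (A gain in rate)** For $d\ge3$, take $h=cv^{-1/(d-2)}$ and $\Delta\le h^6$ in Theorem 6. The limiting probability of an empty window is arbitrarily small for large $c$. Under the hypotheses of Corollary 1, the conditional rates compare as follows.

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Best Nadaraya–Watson rate | $v^{-1}$ | $v^{-1/2}$ | $v^{-2/d}$ |
| Rate attained by local linear fitting | $v^{-2}$ | $v^{-1}$ | $v^{-2/(d-2)}$ |

**Remark 6 (Feasible inference)** Suppose $\nabla\theta\ne0$ in Theorem 4. Replace $a_0$ by $\widehat a$ and $\nabla\theta$ by its local linear estimate. By Theorem 6, the error in $h^2\nabla\theta$ is $o_p(h^2+\sqrt\Delta)$. The estimated variance in (4) is therefore consistent in ratio, whichever term dominates.

If one keeps the Nadaraya–Watson estimator and $\Delta=o(h^4)$, kernel choice becomes the problem of minimizing $\mathcal E$ for a given bias. For spherically symmetric kernels, $b$ depends on $K$ only through $\int|u|^2K$.

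**Theorem 7 (The optimal kernel)** *Let $d\ge5$, let $a_0$ be the identity and let $\nabla\theta\ne0$. Among spherically symmetric kernels that satisfy Assumption 2 and have a given second moment, the infimum of $\mathcal E$ is its value at*
$$K_*(u)\propto|u|^{-4}\,\mathbf 1_{\{|u|<\rho\}},$$
*where the second moment determines $\rho$. The infimum is approached by smooth truncations of $K_*$ and is not attained within Assumption 2.*

The minimizer is an inverse distance weight of the kind used by Shepard (1968). Its exponent is the same in every dimension $d\ge5$.

## 6 Conclusion

A kernel estimator of a multivariate diffusion matrix has two sample sizes. The number of observations controls the noise in the squared increments. The number of visits controls whether the window is occupied and how evenly. At high frequency the second can dominate, and Brownian interlacements then take the place of local time when visits are few and $d\ge3$.

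Our results are pointwise and concern deterministic bandwidths and compactly supported kernels. We have not treated data-driven bandwidths or designs with $\Delta$ comparable to $h^2$, and we make no minimax claim.

## 7 Appendix

Take $x=0$. Let $\mathfrak L$ be the generator and write $V_h=h^{-d}V(\cdot/h)$. The letter $C$ denotes constants that do not depend on the design.

We use the following classical facts about smooth nondegenerate diffusions in a ball:

- The killed transition density is continuous and positive.
- The Green function is at most $C|y-z|^{2-d}$, or $C\log(C/|y-z|)$ when $d=2$.
- Harnack's inequality and interior parabolic estimates hold.
- Points are not hit when $d\ge2$.

Linear growth also gives $\mathbf E_y\sup_{t\le\Delta}|X_t-y|^j\le C_j\Delta^{j/2}$ for every $j$, locally uniformly in $y$.

### 7.1 Cycles and the proof of Theorem 1

We adapt the splitting method of Athreya and Ney (1978) and Nummelin (1978). Choose closed balls $B\subset\operatorname{int}B'$ and $B'\subset B_0$, centered at $0$. Take $B$ of radius less than $1/2$ and so small that $g>0$ on $2B$. Choose an open ball $D$ with closure in $B_0\setminus B'$, and a closed ball $D_0\subset D$. The time-one density $p^D$ of $X$ killed outside $D$ is at least some $c_1>0$ on $D_0\times D_0$.

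A *trial* starts whenever $X\in D_0$ and no trial is running. It ends after one unit of time or on exit from $D$, whichever comes first. A trial that lasts one unit and goes from $y$ to $z\in D_0$ is declared successful with probability $c_1/p^D(y,z)$, using independent randomization. All other trials fail.

Given the past, a trial succeeds with probability $c_1|D_0|$. Its endpoint is then uniform on $D_0$. By recurrence, successful trials end at finite times $S_0<S_1<\cdots$. Put $\tau_i=S_i-S_{i-1}\ge1$, and call $[S_{i-1},S_i)$ cycle $i$.

Let $\mathcal G_i$ be generated by $S_i$ and the history up to $S_i-1$. Given $\mathcal G_i$, the process after $S_i$ starts afresh from the uniform law on $D_0$. In particular, the $\tau_i$ are i.i.d. Everything cycle $i$ does in $B$ is $\mathcal G_i$-measurable, because its last unit of time is spent in $D$.

In statements about one cycle, time starts at zero, $\tau$ is the cycle's length, and $\mathbf E$ refers to the uniform initial law. The sampling grid may then have any offset. All our estimates are uniform in that offset.

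Cycle integrals form a stationary one-dependent sequence, and the mean time per cycle in $D_0$ is positive and finite. By the strong law and the quotient limit theorem, we may normalize $\phi$ so that
$$\mathbf E\int_0^\tau e(X_t)\,dt=\phi(e).\tag{5}$$
Let $N=\min\{i:S_i>T\}$. Then $\ell_T/N\to\widetilde\phi(0)$ almost surely.

Set $v_T=T/\mathbf E(\tau\wedge T)$, which diverges. Wald's identity for $\tau_i\wedge T$ gives $\mathbf EN\le2v$. Markov's inequality gives
$$P(N\le k)\le P(S_0>T/2)+2k/v.$$
This proves Theorem 1. ∎

We record three more facts. For $e\ge0$ supported in $B$, let $\|e\|_*=\sup_{y\in B}\mathbf E_y\int_0^\tau e(X_t)\,dt$. Then
$$\mathbf E\Big(\int_0^\tau e(X_t)\,dt\Big)^2\le2\phi(e)\|e\|_*,\qquad
\|\mathbf 1_{\{|y|\le r\}}\|_*\le Cr^d/\kappa_r,\tag{6}$$
$$\sup_{y\in B}P_y(\tau>t)\to0\quad\text{as }t\to\infty.\tag{7}$$
The first bound is the Markov property. The second follows from the Green bound in $B'$, since from $\partial B'$ the cycle ends before the next return to $B$ with probability bounded below. For (7), the exit time from $B'$ has bounded mean. By Harnack's inequality, the exit laws from points of $B$ are dominated by a multiple of a single law.

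Finally, $\min_{t\le S_0}|X_t|>0$, so the initial segment can be ignored. Since $N=O_p(v)$, an $O_p$ bound need only be proved over the first $cv$ cycles, for each fixed $c$.

### 7.2 Estimates within one cycle

Fix a smooth $\chi\ge0$ supported in $\operatorname{int}B$ and equal to one near $0$. Put $\bar r(y)=|y|^{1-d}\mathbf 1_B(y)$, which is $\phi$-integrable.

**Lemma 1** *For $V\in C^1_c$, let $w_h=\chi\cdot(g*V_h)$. Then:*

*(a) $|w_h|\le C\min(\kappa^{-1},\bar r)$ and $|\nabla^jw_h|\le C(h+|y|)^{2-d-j}$ for $j=1,2$. Also $\kappa w_h(hu)\to GV(u)$ locally uniformly.*

*(b) $\mathfrak Lw_h=-V_h+r_h$, where $|r_h|\le C\bar r$ and $r_h\to(\int V)\,r$ in $L^1(\phi)$. The function $r$ does not depend on $V$, and $\phi(r)=\widetilde\phi(0)$.*

*(c) If $\int V=0$, then $|w_h|\le Ch^{2-d}$ and $|r_h|\le Ch(h+|y|)^{-d}\mathbf 1_B$.*

*Proof.* Part (a) follows from scaling and the formula for $g$.

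The operator with coefficients frozen at $0$ and no drift sends $g*V_h$ to $-V_h$. Since $a(y)-a_0=O(|y|)$, the remaining terms are $O((h+|y|)^{1-d})$. Away from zero they converge to $(\int V)r$ with $r=\mathfrak L(\chi g)$, so dominated convergence applies. Dynkin's formula over one cycle gives $\phi(r_h)=\phi(V_h)$. Letting $h\to0$ identifies $\phi(r)$.

If $\int V=0$, subtract $g(y)\int V_h$ from the convolution when $|y|/h$ is large. This gives $|\nabla^j(g*V_h)|\le Ch(h+|y|)^{1-d-j}$ for $j=0,1,2$, and (c) follows. ∎

Fix $\rho$ so large that $\{|u|<\rho\}$ contains the supports of the test functions under consideration. Call a sampling interval *active* if the cycle visits $\{|y|\le\rho h\}$ during it. Let $J$ be the number of active intervals, and let $[t]$ be the last grid time not exceeding $t$.

**Lemma 2** *We have $\mathbf EJ\le Ch^d/\Delta$ and $\mathbf EJ^2\le Ch^{2d}/(\kappa\Delta^2)$. For $V\in C_c^1$,*
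$$\mathbf E\int_0^\tau|V_h(X_t)-V_h(X_{[t]})|\,dt\le C\sqrt\Delta/h,\tag{8}$$
*where $V_h(X_{[t]})=0$ if $[t]<0$.*

*Proof.* From its first visit in an active interval, the path stays in $\{|y|\le2\rho h\}$ for time $\Delta$ with probability at least $1/2$. No instant belongs to more than two such stretches. Hence $\Delta\,\mathbf EJ$ is at most four times the mean time spent in that ball, and (5) gives the first bound.

From any starting point in $B$, the same argument and (6) bound the mean of $J$ by $Ch^d/(\kappa\Delta)$. The strong Markov property gives the second bound.

The integrand in (8) vanishes on inactive intervals, and before the first visit in an active one. After that visit its conditional mean is at most $Ch^{-d-1}\sqrt\Delta$. Multiply by $\Delta\,\mathbf EJ$. ∎

**Lemma 3** *Let $\varsigma$ be the hitting time of $h\mathcal K_1$, where $\mathcal K_1$ is compact and nonempty. As $h\to0$ and $t\to\infty$,*
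$$P(\varsigma<\tau)\le\kappa\big(\widetilde\phi(0)\operatorname{cap}(\mathcal K_1)+o(1)\big),\qquad P(\varsigma<\tau,\ \tau>2t)=o(\kappa).$$

*Proof.* Take $V\ge0$ with $GV>1$ on $\mathcal K_1$. For small $h$, the function $\kappa w_h$ is nonnegative and is at least one on $h\mathcal K_1$. Dynkin's formula gives
$$P(\varsigma<\tau)\le\kappa\,\mathbf E\int_0^{\varsigma\wedge\tau}r_h(X_s)\,ds .$$
This is $O(\kappa)$, so $P(\varsigma<\tau)\to0$. The expectation therefore tends to $\widetilde\phi(0)\int V$. Optimizing over $V$ proves the first claim.

Next apply Dynkin's formula from time $t'$, and average over $t'\in[t-1,t]$. Since $w_h+|r_h|\le C\bar r$,
$$P(t<\varsigma<\tau)\le C\kappa\,\mathbf E\int_{(t-1)\wedge\tau}^\tau\bar r(X_s)\,ds=o(\kappa).$$
The strong Markov property and (7) give $P(\varsigma\le t,\ \tau>2t)=o(\kappa)$. ∎

Until the end of Section 7.3, assume $v\kappa\to\lambda\in(0,\infty]$. Put $m=vh^d/\Delta$, which diverges. For a grid time $s$ with $u_s=X_s/h$ in $\{|u|\le\rho\}$, let $\bar s$ be the earlier of $s+\Delta$ and the next exit from $B$. Define
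$$\eta_s=\Delta^{-1/2}\int_s^{\bar s}\sigma(X_t)\,dW_t,\qquad \epsilon_s=\eta_s'Q\eta_s-\mathbf E_s(\eta_s'Q\eta_s),$$
where $\mathbf E_s$ conditions on the past. Both variables are conditionally centered.

The event $\bar s<s+\Delta$ has conditional probability $O(\Delta^j)$ for every $j$. Let $\gamma_s=\Delta^{-1/2}\sigma(0)(W_{s+\Delta}-W_s)$, which is $\mathbf N(0,a_0)$. Uniformly in $u_s$, and in every conditional $L^j$,
$$\eta_s=\gamma_s+o(1),\qquad\epsilon_s=\gamma_s'Q\gamma_s-\theta(0)+o(1).\tag{9}$$
The two leading terms are uncorrelated, and the second has variance $\omega^2$.

Take $C^1_c$ functions $V\ge0$ and $\varphi$, and a $C_c^1$ vector field $H$. Set
$$\xi_s=-\frac{V(u_s)}m+\frac i{\sqrt m}\big(\varphi(u_s)\epsilon_s+H(u_s)'\eta_s\big),\qquad Y_t=\exp\sum_{0\le s\le t-\Delta}\xi_s,$$
$$\mathcal V=V+\tfrac12\omega^2\varphi^2+\tfrac12H'a_0H .$$
Let $\psi=\psi_{\mathcal V/\lambda}$, with $\psi=1$ if $\lambda=\infty$. Write $Y^*=\sup_{t\le\tau}|Y_t-1|$.

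**Lemma 4** *Suppose that $H=0$ or $vh^{d-2}\to\infty$. With $\Psi=\widetilde\phi(0)\int\mathcal V\psi$, for every $\delta>0$,*
$$\mathbf EY_\tau=1-\frac{\Psi+o(1)}v,\qquad P(Y^*>\delta)=O(1/v),\qquad P(Y^*>\delta,\ \tau>\sqrt v)=o(1/v).\tag{10}$$

*Proof.* We use a perturbed test function, in the manner of Papanicolaou, Stroock and Varadhan (1977). Apply Lemma 1 to $\mathcal V\psi$ and put $\psi_n=1-w_h/v$. This function is uniformly bounded and equals one outside $B$. By (2), $\psi_n(hu)\to\psi(u)$ locally uniformly. Moreover,
$$\mathfrak L\psi_n=\frac{(\mathcal V\psi)_h-r_h}v,\qquad
\sqrt\Delta\,|\nabla\psi_n|\le\frac C{\sqrt{m\,vh^{d-2}}},\qquad\Delta|\nabla^2\psi_n|\le\frac Cm .\tag{11}$$
Since $|Y|\le1$ and $\psi_n(X_0)=\psi_n(X_\tau)=1$, Itô's formula gives
$$\mathbf EY_\tau-1=\mathbf E\int_0^\tau Y_t\,\mathfrak L\psi_n(X_t)\,dt+\mathbf E\sum_{s<\tau}Y_s(e^{\xi_s}-1)\psi_n(X_{s+\Delta}).\tag{12}$$

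By (9), $\mathbf E_s(e^{\xi_s}-1)=-\mathcal V(u_s)/m+o(1/m)$. Note that $vh^{d-2}$ is bounded below. Taylor's formula, (9) and (11) therefore give
$$\mathbf E_s\big[(e^{\xi_s}-1)(\psi_n(X_{s+\Delta})-\psi_n(X_s))\big]
=i\sqrt{\Delta/m}\;H(u_s)'a_0\nabla\psi_n(X_s)+o(1/m).$$
The right side is $o(1/m)$ under either hypothesis. Because $\mathbf EJ\le Cm/v$, the last term of (12) is
$$-\frac\Delta v\,\mathbf E\sum_{s<\tau}Y_s(\mathcal V\psi)_h(X_s)+o(1/v).$$
By (8), this cancels the contribution of $(\mathcal V\psi)_h/v$ to the integral in (12), up to $o(1/v)$. Hence
$$v(\mathbf EY_\tau-1)=-\mathbf E\int_0^\tau Y_t\,r_h(X_t)\,dt+o(1).$$
By Lemma 3, $Y\equiv1$ with probability tending to one. Lemma 1(b) now gives the first claim.

If $\lambda<\infty$, the other two claims follow from Lemma 3. If $\lambda=\infty$, Lemma 2 gives $\mathbf EJ^2/m^2=o(1/v)$. The real part of $\sum\xi_s$ is bounded by $CJ/m$. The imaginary part is a martingale whose maximum has fourth moment at most $C\,\mathbf EJ^2/m^2$, by the Burkholder–Rosenthal inequality. Thus $P(Y^*>\delta)=o(1/v)$. ∎

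### 7.3 From cycles to calendar time

The number $N$ depends on the cycles being summed. The next lemma shows that this dependence vanishes in the limit, whatever the tail of $\tau$.

**Lemma 5** *For each cycle $i$, let $Y^{(i)}$ be a $\mathcal G_i$-measurable path bounded by one in modulus. Suppose it satisfies (10) conditionally on $\mathcal G_{i-1}$, uniformly, for some constant $\Psi\ge0$. Put $\Upsilon_i=Y^{(i)}_{\tau_i}$ and*
$$\Pi=\Upsilon_1\cdots\Upsilon_{N-1}\,Y^{(N)}_{T-S_{N-1}},$$
*with $\Pi=1$ if $N=0$. Then, for every bounded continuous $\Phi$,*
$$\mathbf E\big[\Phi(N/v)(\Pi-e^{-\Psi N/v})\big]\to0.$$

*Proof.* First let $\Phi$ be Lipschitz, nonincreasing and zero on $[c,\infty)$. Put $k=\lceil cv\rceil$. The martingale
$$\mathcal M_j=\prod_{i\le j}\frac{\Upsilon_i}{\mathbf E(\Upsilon_i\mid\mathcal G_{i-1})}$$
is uniformly bounded for $j\le k$.

Let $\Phi_i(t)$ be the mean of $\Phi(N/v)$ when $S_0,\dots,S_{i-1}$ are held fixed, $\tau_i$ is set to $t\ge0$, and later lengths are integrated out. Then $\mathbf E(\Phi(N/v)\mid\mathcal G_i)=\Phi_i(\tau_i)$. The difference $d_i=\Phi_i(\tau_i)-\Phi_i(0)$ satisfies
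$$0\le d_i\le C\min\Big(1,\frac{\tau_i+1}v\Big),\qquad\mathbf E(d_i\mid\mathcal G_{i-1})\le\frac Cv .$$
Positivity follows from monotonicity. The upper bound holds because cycle ends are at least one unit apart. The mean bound holds because setting $\tau_i=0$ amounts, in law, to inserting one extra cycle of length zero.

Since $N$ is a stopping time and $\Phi_i(0)$ is $\mathcal G_{i-1}$-measurable,
$$\mathbf E\big[\Phi(N/v)(\mathcal M_{N\wedge k}-1)\big]=\sum_{i\le k}\mathbf E\big[d_i(\mathcal M_i-\mathcal M_{i-1})\big].$$
We have $|\mathcal M_i-\mathcal M_{i-1}|\le C(Y^{(i)*}+1/v)$. Each summand is therefore bounded in modulus by
$$C\Big[\frac{\delta+1/v}v+\frac{P(Y^{(i)*}>\delta)}{\sqrt v}+P(Y^{(i)*}>\delta,\ \tau_i>\sqrt v)\Big].$$
The sum is at most $C\delta+o(1)$, and $\delta$ is arbitrary.

At most $\sqrt v+1$ cycles start in $(T-\sqrt v,T]$. Considering separately whether $\tau_N>\sqrt v$, we obtain
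$$P(Y^{(N)*}>\delta,\ 1\le N\le k)\le k\,o(1/v)+(\sqrt v+1)\,O(1/v)\to0 .$$
Hence $\mathcal M_N=\Pi e^{\Psi N/v}+o_p(1)$ on $\{N\le k\}$. It follows that $\mathbf E[\Phi(N/v)(\Pi e^{\Psi N/v}-1)]\to0$.

Taking differences extends this to all compactly supported Lipschitz $\Phi$. Replace $\Phi(t)$ by $\Phi(t)e^{-\Psi t}$, and use the tightness of $N/v$ to finish. ∎

With sums over the whole sample, define
$$A_n(V)=\frac1m\sum_sV(u_s),\qquad M_n(\varphi)=\frac1{\sqrt m}\sum_s\varphi(u_s)\epsilon_s,\qquad R_n(H)=\frac1{\sqrt m}\sum_sH(u_s)'\eta_s .$$
Note that $\widehat L=vA_n(K)$.

**Proposition 1** *Suppose that $v\kappa\to\lambda\in(0,\infty]$ and $\ell_T/v\Rightarrow\Theta$. Let $\mathcal A=\lambda^{-1}\mathcal I_{\lambda\Theta}$ if $\lambda<\infty$, and $\mathcal A=\Theta\,du$ otherwise. Over finitely many $C^1_c$ test functions,*
$$(\ell_T/v,A_n,M_n)\Rightarrow(\Theta,\mathcal A,M).$$
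*Given $(\Theta,\mathcal A)$, the field $M$ is linear and centered Gaussian with variance $\omega^2\mathcal A(\varphi^2)$. If $vh^{d-2}\to\infty$, then $R_n$ converges jointly with these to a conditionally independent centered Gaussian field with variance $\mathcal A(H'a_0H)$.*

*Proof.* By Lemmas 4 and 5 and the limit $\ell_T/N\to\widetilde\phi(0)$,
$$\mathbf E\big[\Phi(\ell_T/v)e^{-A_n(V)+iM_n(\varphi)+iR_n(H)}\big]\to\mathbf E\big[\Phi(\Theta)e^{-\Theta\int\mathcal V\psi}\big].$$
By (3), the right side equals $\mathbf E[\Phi(\Theta)e^{-\mathcal A(\mathcal V)}]$. This is the Laplace–Fourier transform of the stated limit. A signed $V$ is a difference of nonnegative test functions. ∎

### 7.4 Proofs of the main results

It suffices to prove each limit along a further subsequence of any subsequence. Outside Theorem 3(i), we may therefore assume the hypotheses of Proposition 1, with $0<\Theta<\infty$. We may also assume that $h^4/\Delta$ converges in $[0,\infty]$.

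**Proof of Theorem 3** By Lemma 3, the probability that one of the first $cv$ cycles meets the window is $O(v\kappa)$. This proves (i). Proposition 1 gives (ii) and the weak limits in (iii).

It remains to find the probability of an empty window. A Brownian path that meets the convex body $\mathcal K$ enters its interior. Together with the definition for $d=2$, this gives
$$P(\mathcal I_\Lambda(K)=0)=\mathbf Ee^{-\Lambda\operatorname{cap}(\mathcal K)}.$$
The portmanteau theorem bounds $\limsup P(\widehat L=0)$ by this number.

For the reverse bound, let $Y^{(i)}_t$ indicate that cycle $i$ has not met $h\mathcal K$ by time $t$. By Lemma 3, condition (10) holds along a subsequence with some $\Psi\le\lambda\widetilde\phi(0)\operatorname{cap}(\mathcal K)$. Lemma 5 gives the required lower bound. ∎

We have just shown that the masses at zero converge. Consequently,
$$\lim_{\delta\downarrow0}\limsup P(0<A_n(K)\le\delta)=0.$$
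Proposition 1 thus remains valid conditionally on $\widehat L>0$, with its limit conditioned on $\mathcal A(K)>0$.

The remaining proofs share one expansion. Write $q_s=\theta(X_s)+\epsilon_s+\varrho_s$. Two applications of Dynkin's formula, after a smooth cutoff, give $\mathbf E_sq_s=\theta(X_s)+O(\Delta)$. Also, $\Delta^{-1/2}(X_{s+\Delta}-X_s)-\eta_s$ is $O(\sqrt\Delta)$ in conditional $L^4$. Hence
$$|\mathbf E_s\varrho_s|\le C\Delta,\qquad\mathbf E_s\varrho_s^2\le C\Delta.$$
Lemma 2 and Doob's inequality yield $m^{-1}\sum\varphi(u_s)\varrho_s=O_p(\Delta+\sqrt{\Delta/m})$. Expanding $\theta$, we obtain
$$\frac1m\sum_s\varphi(u_s)(q_s-\theta(0))=hA_n(\varphi\,u'\nabla\theta)+\frac{h^2}2A_n(\varphi\,u'\nabla^2\theta\,u)+\frac{M_n(\varphi)}{\sqrt m}+o_p(h^2+m^{-1/2}).\tag{13}$$
For $\varphi=K$, the left side equals $A_n(K)(\widehat\theta-\theta(0))$.

**Proof of Theorem 4** Under either hypothesis, $vh^{d-2}\to\infty$ and $\mathcal A=\zeta\,du$ for a random constant $\zeta$. If $f=0$, the result follows from (13) and Proposition 1. Suppose $f\ne0$, and apply Lemma 1 to $f$.

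Put $k(t)=[t]+\Delta-t$. Integration by parts on each sampling interval and Itô's formula give, with probability tending to one,
$$vA_n(f)=\int\nabla w_h'\sigma\,dW+\int r_h\,dt-\int k\,\mathfrak Lf_h\,dt-\int k\,\nabla f_h'\sigma\,dW-w_h(X_T).\tag{14}$$
The integrals run over $[S_0,T]$, with functions evaluated at $X_t$. Since (14) will be multiplied by $h/v$, we may discard terms that are
$$o_p\big(vh+\sqrt{vh^{2-d}}+\sqrt{v\Delta h^{-d-2}}\big).$$
The boundary term is $O(h^{2-d})$. The last stochastic integral is $O_p(\Delta\sqrt{vh^{-d-2}})$ by (5). Both can be discarded.

Now consider the two time integrals. By (6), Lemma 1(c) and a dyadic decomposition of $B$,
$$\mathbf E\Big(\int_0^\tau|r_h|\Big)^2\le\frac{Ch^2\log^2(1/h)}\kappa=o(h^{2-d}),$$
$$\mathbf E\Big(\int_0^\tau k|\mathfrak Lf_h|\Big)^2\le\frac{C\Delta^2}{h^4\kappa}=o(\Delta h^{-d-2}).$$
By Doob's inequality, each cycle integral may be replaced by its conditional mean. The incomplete cycle is negligible too, since it is bounded by the square root of the sum of the squared absolute integrals.

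The mean per cycle of $\int r_h$ is
$$\phi(f_h)=h\int f(u)\,u'\nabla\widetilde\phi(0)\,du+O(h^2).$$
For the other mean, let $p_t(y)\,dy=P(X_t\in dy,\ t<\tau)$, with $p_t=0$ for $t<0$. Cycles start and end outside $B$, so $\partial_tp=\mathfrak L^*p$ on $\mathbb R\times\operatorname{int}B$. Summing interior estimates over unit time intervals gives
$$\int\sup_{B/2}|\mathfrak L^*p_t|\,dt\le C\phi(B).$$
Integration by parts then shows that the mean per cycle of $\int k\,\mathfrak Lf_h$ is $O(\Delta)$. Its total contribution is $O_p(v\Delta)=o_p(vh)$.

Put $\widetilde R_n=\sqrt{h^{d-2}/v}\int\nabla w_h'\sigma\,dW$. We have shown that
$$hA_n(f)=h^2\frac{\ell_T}v\int f(u)\,u'\nabla\log\widetilde\phi\,du+\frac{h^2}{\sqrt{vh^d}}\big(\widetilde R_n+o_p(1)\big)+o_p(h^2+m^{-1/2}).\tag{15}$$

Where $\chi=1$, we have $\nabla w_h(y)=h^{1-d}\nabla F(y/h)$. On the rest of $B$, both sides are $O(h)$. Take $H\in C^1_c$. By (5), (8) and the negligible probability of $\bar s<s+\Delta$, the martingale $\widetilde R_n-R_n(H)$ has mean quadratic variation at most $Cc\|\nabla F-H\|_2^2+o(1)$ over $cv$ cycles. Let $H\to\nabla F$ in $L^2$. Proposition 1 yields
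$$\big(A_n(K),M_n(K),\widetilde R_n\big)\Rightarrow\Big(\zeta,\ \omega\sqrt{\zeta{\textstyle\int}K^2}\,Z_1,\ \sqrt{\zeta\mathcal E}\,Z_2\Big),$$
where $Z_1$ and $Z_2$ are standard normal variables, independent of each other and of $\zeta$.

Insert (15) into (13) and divide by $A_n(K)=\widehat L/v$. If $\lambda=\infty$, then $\ell_T/\widehat L\to1$, and the bias terms add up to $h^2b+o_p(h^2)$. If $\lambda<\infty$, then $d=2$ and $v$ has order $\log(1/h)$. In that case every $O_p(h^2)$ term is $o_p(h^2/\sqrt{vh^d})$ and is absorbed into $Z_n$. This proves (4). ∎

**Proof of Theorem 5** Here $m^{-1/2}\sim\lambda^{-1/2}\sqrt\Delta/h$ and $\mathcal A=\lambda^{-1}\mathcal I_\Lambda$. Take $\varphi=K$ in (13) and divide by $A_n(K)(h+\sqrt\Delta/h)$. The terms of order $h^2$ vanish, and Proposition 1 gives the limit. ∎

**Proof of Corollary 1** If $\lambda=\infty$, Theorem 4 shows that each subsequential limit of $(\widehat\theta-\theta(0))/\varepsilon_n$ has the form $\beta_1b+\beta_2Z/\sqrt\Theta$ with $(\beta_1,\beta_2)\ne0$.

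If $\lambda<\infty$, then $\varepsilon_n$ has order $h+\sqrt\Delta/h$, and Theorem 5 applies. Its limit is not identically zero. This is clear for $p<1$. For $p=1$, expanding (3) gives $\operatorname{Var}(\mathcal I_\Lambda(f)\mid\Lambda)=\Lambda\mathcal E>0$.

Finally, minimize $h^2+\sqrt{h^{4-d}/v}$ subject to $vh^{d-2}$ being bounded below. The optimal order is attained at $h=v^{-1}$ for $d=3$ and at $h=v^{-1/d}$ for $d\ge4$. In both cases take $\Delta\le h^4$. ∎

**Proof of Theorem 6** Let $z(u)=(1,u')'$ and $\mathbf S_n=A_n(Kzz')$. The limit $\mathcal A(Kzz')$ is nonsingular on $\{\mathcal A(K)>0\}$. This is immediate when $\mathcal A$ is a multiple of Lebesgue measure. Otherwise the support of $\mathcal A$ in $\{K>0\}$ contains a Brownian arc, which lies in no hyperplane.

Apply (13) to the components of $Kz$. Its linear term equals $\mathbf S_n(0,h\nabla\theta')'$. The fitted coefficient vector minus $(\theta(0),h\nabla\theta')'$ is therefore
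$$m^{-1/2}\mathbf S_n^{-1}M_n(Kz)+O_p(h^2)+o_p(m^{-1/2}).$$
Moreover, $m\sum_k\pi_k^2$ is the first diagonal entry of $\mathbf S_n^{-1}A_n(K^2zz')\mathbf S_n^{-1}$, which has a positive finite limit. Proposition 1 gives all the assertions. ∎

**Proof of Theorem 7** Let $\bar K(u)=\int_{|u|}^\infty rK(r)\,dr$, so that $uK=-\nabla\bar K$. Integration by parts and spherical symmetry give
$$\mathcal E=\frac4d|\nabla\theta|^2\int\bar K^2,\qquad\int K=(d-2)\int\frac{\bar K}{|u|^2},\qquad\int|u|^2K=d\int\bar K .$$
The constraints thus fix $\int\bar K|u|^{-2}$ and $\int\bar K$.

The kernel $K_*$ corresponds to $\bar K_*=c(|u|^{-2}-\rho^{-2})_+$, which is square integrable for $d\ge5$. Choose $c$ and $\rho$ to meet both constraints. Since $\bar K\ge0$,
$$\int\bar K_*(\bar K-\bar K_*)\ge c\int(|u|^{-2}-\rho^{-2})(\bar K-\bar K_*)=0 .$$
Hence $\int\bar K^2\ge\int\bar K_*^2+\int(\bar K-\bar K_*)^2$. The last integral is positive for every bounded $K$.

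To approach the infimum, take smooth radial functions that are positive exactly on $\{|u|<\rho\}$ and increase to $K_*$. Normalize and dilate them to meet the constraints. Monotone convergence completes the proof. ∎
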